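# Moiré Limits On Image Segmentation When Spot Centers Are Inexact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segmentation of a spotted image usually starts from an approximate center for each spot and describes the spot by a radius function. We ask how much is lost when that center is inexact. Suppose that the radius function is Hölder continuous with exponent $\beta\le 1$, that the center is known to within $\eta$, and that the image has $N$ pixels on a square grid, two mean intensity levels, and independent errors of bounded variance. We prove that the minimax expected area of the misclassified region is at least of order

$$N^{-\beta/(1+\beta)}+\min\{(\eta/N)^{\beta/2},\ N^{-\beta/(1+2\beta)}\}.$$

This order is attained for all $\eta$ up to a fixed constant when $\beta>1/3$, and for an explicit smaller range of $\eta$ when $\beta\le 1/3$. Thus, for $\beta<1$, two unknown coordinates can change the exponent of a nonparametric rate. The cause is a moiré effect, in which different spots with different centers contain exactly the same pixels. For $\beta<1$ we also find the best rate of procedures that report one radius per direction from the nominal center, as that of Qiu and Sun (2007) does. It is $N^{-\beta/(1+\beta)}+\eta^{\beta/(1-\beta)}$.

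**Key Words:** Aliasing; Boundary curves; Geometry of numbers; Image addressing; Image segmentation; Minimax rate; Regular design; Star-shaped sets.

## 1 Introduction

This paper concerns the link between two stages in the analysis of a spotted image, such as a gene microarray image. Image addressing cuts the image into grid cells and assigns a center to each (e.g., Bergemann *et al.* 2004). Image segmentation then estimates the region occupied by the spot in each cell. The assigned centers are never exact, so one would like to know how accurate they must be.

Qiu and Sun (2007) describe a spot by a continuous radius function about the assigned center. They estimate the radius in each direction by maximizing a difference of one-sided kernel averages. For a twice continuously differentiable radius function and $N$ pixels on a square grid, they prove uniform consistency and report the rate $N^{-1/6}\sqrt{\log N}$. In a simulation with a circular spot (their Table 4), moving the center hardly changes the number of pixels that their procedure misclassifies.

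There is also a well developed minimax theory of boundary estimation. With random pixel locations and a boundary of smoothness $\beta$, the optimal rate for the misclassified area is $N^{-\beta/(1+\beta)}$ (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995). Star-shaped objects were studied by Rudemo and Stryhn (1994). Li and Ghosal (2017) and Syring and Martin (2020) attain the optimal rate for them up to logarithmic factors, and Kim and Ohn (2026) do so for piecewise smooth boundaries. These three papers use random or randomly jittered locations. Li and Ghosal take the center as known. With random locations this is harmless, because an unknown center adds only a logarithmic term to the entropy. For regular grids, the classical obstruction is that a flat piece of boundary can move between two rows of pixels, which gives a lower bound of order $N^{-1/2}$ (Korostelev and Tsybakov 1993).

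In this paper, we exhibit a different obstruction on the regular grid. It concerns boundaries with $\beta<1$, which the formulation of Qiu and Sun allows but their theorems do not cover. If the center is known, the grid turns out to give the same rate as a random design. If it is not, fine ripples pointing away from one center can imitate, pixel for pixel, ripples pointing away from another. We determine the exact order of the resulting loss for $\beta>1/3$, and for smaller $\beta$ when the addressing error is not too large. To our knowledge, this dependence of the minimax exponent on the center has not been observed before.

Section 2 gives the model and two estimators. Section 3 states the results, and Section 4 applies them to image addressing. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Image Segmentation With An Inexact Center

Section 2.1 sets up the problem. Sections 2.2 and 2.3 define the estimators used for small and for large addressing errors, respectively.

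### 2.1 Formulation of the problem

The grid cell is $\Omega=[-1/2,1/2]^2$, with the nominal center at the origin. The pixels are the centers of the $N=n^2$ equal subsquares of $\Omega$. They are the points in $\Omega$ of a shifted lattice $\Lambda=o+n^{-1}\mathbb Z^2$. We write $e_\theta=(\cos\theta,\sin\theta)$, $\|\cdot\|$ for Euclidean length, and $|E|$ for the Lebesgue measure of a set $E$.

A spot with center $a$ and $2\pi$-periodic radius function $r$ is the set $S=\{a+te_\theta:0\le t\le r(\theta)\}$. Fix $0<\beta\le1$ and $L>0$. For $0\le\eta\le1/100$, let $\mathcal S(\eta)$ be the class of spots with

$$\|a\|\le\eta,\qquad 1/5\le r(\theta)\le 2/5,\qquad |r(\theta)-r(\theta')|\le L|\theta-\theta'|^\beta. \tag{1}$$

Two such spots can differ only in the annulus $\mathcal A=\{0.19\le\|x\|\le0.41\}$. Let $\theta_a(x)$ be the polar angle of $x-a$, with $\theta_a(a)=0$. The *depth* of $x$ in $S$ is

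$$u_S(x)=r(\theta_a(x))-\|x-a\|,$$

so that $S=\{u_S\ge0\}$.

The observed intensities $Z_x$ at the pixels are independent, with

$$EZ_x=\mu_0+(\mu_1-\mu_0)1_S(x),\qquad \mu_1-\mu_0\ge d_0>0,\qquad \operatorname{Var}(Z_x)\le\sigma^2. \tag{2}$$

The bounds $d_0$ and $\sigma$ are given. The means and the error distributions are unknown, and the distributions may differ between foreground and background. The minimax risk is

$$\mathcal R_N(\eta)=\inf_{\widehat S}\ \sup E|\widehat S\triangle S|,$$

where the supremum is over $S\in\mathcal S(\eta)$ and all laws satisfying (2).

We call an estimator *radial* if it has the form $\{te_\theta:0\le t\le\widehat r(\theta)\}$ for a measurable function $\widehat r$. The single-boundary estimators of Qiu and Sun (2007) are radial for every kernel and bandwidth. Let $\mathcal R_N^{\rm rad}(\eta)$ be the minimax risk among radial estimators. We also use the pixel loss

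$$H(S,S')=N^{-1}\#\{(S\triangle S')\cap\Lambda\}.$$

The three rates that occur are

$$\psi_0=N^{-\beta/(1+\beta)},\qquad \psi_1=(\eta/N)^{\beta/2},\qquad \psi_2=N^{-\beta/(1+2\beta)}.$$

The positive constants $c$ and $C$ may change from line to line. They, and the meaning of "large $n$", depend only on $\beta,L,d_0,\sigma$, and never on $\eta$.

### 2.2 Segmentation by searching a finite net

Let $\widehat\mu_1$ and $\widehat\mu_0$ be the average intensities over $\|x\|<0.19$ and $\|x\|>0.41$. Put $Y_x=1$ on the first region and $Y_x=0$ on the second. For a pixel in $\mathcal A$, let $Y_x$ be $(Z_x-\widehat\mu_0)/(\widehat\mu_1-\widehat\mu_0)$ clipped to $[-T_0,T_0]$, where $T_0=100(1+\sigma^2/d_0^2)$. Take this ratio to be zero if its denominator vanishes.

Let $\mathcal N\subset\mathcal S(\eta)$ be a smallest set that approximates every spot to within $1/N$ in its center and to within $\psi_0$, uniformly, in its radius function. Our first estimator is a sieve estimator of the usual kind (cf. Mammen and Tsybakov 1995):

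$$\widehat S_1=\arg\max_{S'\in\mathcal N}\sum_{x\in S'\cap\Lambda}(Y_x-1/2). \tag{3}$$

### 2.3 Segmentation by matching small averages

For this estimator let $\beta<1/2$. Put $k=\lceil(\log N)^2\rceil$ and $\bar\delta=n^{-\beta}$, so that $\psi_2\le\bar\delta$. Let $K=K(\beta,L)$ be the constant specified in Appendix D.

Consider a point $x\in\mathcal A$, centers $a,b$ of length at most $\eta$, and a number $\delta\in[\psi_2,\bar\delta]$. A *chain* for $(x,a,b,\delta)$ consists of three lists $(p_j)$, $(z_j)$, $(q_j)$, each of $k$ distinct pixels within distance $1/50$ of $x$, such that

$$\begin{aligned}
u_S(p_j)&\ge u_S(x)-(K-1)\delta, & u_{S'}(z_j)&\ge u_{S'}(p_j)+\delta,\\
u_{S'}(q_j)&\le u_{S'}(x)+(K-1)\delta, & u_S(z_j)&\le u_S(q_j)-\delta .
\end{aligned}\tag{4}$$

These inequalities must hold for every $j$ and for all $S,S'\in\mathcal S(\eta)$ with centers $a$ and $b$, respectively. Their purpose is that, if $x$ is deep inside $S$ and far outside $S'$, then the two spots disagree on at least one of $p_j,z_j,q_j$.

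Divide the parameter space $\mathbb R^7$ into cubes of side $N^{-2}$. In each cube containing a parameter that has a chain, fix one such parameter and one of its chains. Let $\mathcal T$ consist of the three pixel sets of each fixed chain, together with all sets of at least $k$ pixels that are cut out by a rectangle. Half-planes cut out at most $N^2$ sets of pixels, so $\#\mathcal T\le N^C$. Define

$$\widehat S_2=\arg\min_{S'\in\mathcal S(\eta)}\ \max_{T\in\mathcal T}\Big|\frac1{\#T}\sum_{x\in T}\{Y_x-1_{S'}(x)\}\Big|. \tag{5}$$

This is a minimum distance estimator in the spirit of Yatracos (1985). The criterion depends on $S'$ only through its pixels, so the minimum can be taken over a fixed finite list of spots.

## 3 Some Statistical Properties

The lower bound comes from a deterministic statement.

**Theorem 3.1** *Let $0<\beta\le1$. For all large $n$ and every $\eta\in[0,1/100]$, there are spots $S,S'\in\mathcal S(\eta)$, with infinitely differentiable radius functions, such that*

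$$S\cap\Lambda=S'\cap\Lambda,\qquad |S\triangle S'|\ge c\{\psi_0+\min(\psi_1,\psi_2)\}.$$

*Consequently, $\mathcal R_N(\eta)\ge c\{\psi_0+\min(\psi_1,\psi_2)\}$, even when the image has no noise.*

The pair responsible for the second term has the form

$$S=\{\|x\|\le r_0+A(\theta)\sin2\pi\Phi(\theta)\},\qquad S'=\{\|x\|\le r_0+A(\theta)\sin2\pi[\Phi(\theta)-n\,m\cdot(x-o)]\}.$$

Here $\theta$ is the polar angle of $x$, and $m$ is an integer vector that is constant on each arc where $A\ne0$. The two phases differ by an integer at every pixel. The work lies in choosing $\Phi$ and $m$ so that $S'$ satisfies (1) about a second center. The theorem applies to any model in which the data depend on the spot only through the pixels it contains, including models with nonconstant intensities.

For the upper bound at large $\eta$ we use the condition

$$\eta\le c_0N^{-(1-3\beta)/(1+2\beta)}, \tag{6}$$

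where $c_0=c_0(\beta,L)>0$. If $\beta>1/3$ and $n$ is large, then (6) holds for every $\eta\in[0,1/100]$.

**Theorem 3.2** *Assume (1) and (2). For large $n$, the following bounds hold uniformly.*

*(i) For $0<\beta\le1$, $EH(\widehat S_1,S)\le C\psi_0$ and $E|\widehat S_1\triangle S|\le C(\psi_0+\psi_1)$.*

*(ii) If $\beta<1/2$ and (6) holds, then $E|\widehat S_2\triangle S|\le C\psi_2$.*

*Hence, whenever (6) holds,*

$$\mathcal R_N(\eta)\asymp N^{-\beta/(1+\beta)}+\min\{(\eta/N)^{\beta/2},\ N^{-\beta/(1+2\beta)}\}. \tag{7}$$

Formula (7) follows from (i), (ii) and Theorem 3.1, since $\psi_1\le\psi_2$ when $\beta\ge1/2$. By part (i), the pixels can be classified at rate $\psi_0$ whatever the addressing error. What an inexact center removes is the ability to recover the boundary between the pixels.

Procedures that commit to the nominal center lose more.

**Theorem 3.3** *Assume (1) and (2), with $0<\beta<1$. For large $n$, uniformly in $\eta\in[0,1/100]$,*

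$$\mathcal R^{\rm rad}_N(\eta)\asymp N^{-\beta/(1+\beta)}+\eta^{\beta/(1-\beta)}. \tag{8}$$

Theorem 3.3 limits what can be gained over $\mathcal S(\eta)$ by refining the single-boundary procedure of Qiu and Sun. It covers both refinements that they mention, curved dividing lines and a joint search over several directions, because both still give radial estimators.

## 4 An Application To Image Addressing

By Theorems 3.1 and 3.2(i), for every $0<\beta\le1$, the known-center rate $\psi_0$ is attainable if and only if

$$\eta=O\big(N^{-(1-\beta)/(1+\beta)}\big).$$

In particular, locating the center to within one pixel, which means $\eta=N^{-1/2}$, is enough exactly when $\beta\ge1/3$. For $1/6\le\beta<1/3$, that accuracy gives the slower minimax rate $N^{-3\beta/4}$.

For fixed $\eta>0$, the minimax rate is $N^{-\beta/2}$ when $1/2\le\beta\le1$, and $N^{-\beta/(1+2\beta)}$ when $1/3<\beta\le1/2$. Table 1 shows a case in which all three regimes occur.

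*Table 1: Orders of the minimax risks when $\beta=2/5$.*

| Addressing error | All estimators | Radial estimators |
|---|---|---|
| $\eta\le N^{-3/7}$ | $N^{-2/7}$ | $N^{-2/7}$ |
| $N^{-3/7}\le\eta\le N^{-1/9}$ | $(\eta/N)^{1/5}$ | $\eta^{2/3}$ |
| $N^{-1/9}\le\eta\le1/100$ | $N^{-2/9}$ | $\eta^{2/3}$ |

When $\beta=1$, the minimax rate is $N^{-1/2}$ for every $\eta$. Our results are therefore consistent with the robustness that Qiu and Sun observed for a circular spot. They show that, for the area loss, such robustness fails over every class (1) with $\beta<1$.

## 5 Concluding Remarks

We have shown that, on a regular grid, the accuracy of the center enters the optimal rate for recovering a spot with a rough boundary. One range remains open. If $\beta\le1/3$ and (6) fails, we prove only that $c\psi_2\le\mathcal R_N(\eta)\le C\psi_1$.

The upper bounds assume two mean intensity levels, one boundary curve, and known values of $\beta,L,\eta,d_0,\sigma$. The estimators (3) and (5) serve to establish rates, and we make no claim that they are fast to compute. Efficient algorithms, adaptation to $\beta$, and spots with holes require further study.

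# Appendix

## A Some Preliminary Results

If $x\in\mathcal A$ and $\|a\|\le\eta$, then $0.18\le\|x-a\|\le0.42$. Let $S\in\mathcal S(\eta)$ have center $a$. Suppose that $\|x-a\|\ge1/10$ and $x'-a=(1+t)(x-a)+w$, where $|t|\le1/2$ and $\|w\|\le1$. The angle between $x-a$ and $x'-a$ is then at most $20\pi\|w\|$. Hence, for a constant $C_0=C_0(\beta,L)$,

$$\big|u_S(x')-u_S(x)+t\|x-a\|\big|\le C_0\|w\|^\beta. \tag{9}$$

In particular, moving either the point or the center by $w$ changes the depth by at most $C_0\|w\|^\beta$. Also, polar coordinates give, for any measurable $f\ge0$,

$$|\{x\in\mathcal A:|u_S(x)|\le f(\theta_a(x))\}|\le\int_0^{2\pi}f(\theta)\,d\theta. \tag{10}$$

For $0<h\le\ell$, let

$$R(\theta;\ell,h)=\{se_\theta+te_{\theta+\pi/2}:|s|\le\ell,\ |t|\le h\}.$$

Call this rectangle *covering* if every translate of it meets $\Lambda$. This is always so when $h\ge1/n$. Write $\Lambda_0=n^{-1}\mathbb Z^2$. The next lemma is standard geometry of numbers. Its part (ii) is an analogue, for rotations, of the random Minkowski theorem of Athreya and Margulis (2009).

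**Lemma A.1** *Write $R_\theta=R(\theta;\ell,h)$.*

*(i) $\int_0^{2\pi}\#\{R_\theta\cap\Lambda_0\setminus\{0\}\}\,d\theta\le CN\ell h$.*

*(ii) The directions $\theta\in[0,2\pi)$ for which $R_\theta$ is not covering have measure at most $C/(N\ell h)$.*

*(iii) If $R_\theta$ is covering, every translate of $2R_\theta$ contains at least $4N\ell h$ points of $\Lambda$.*

*Proof.* A nonzero vector $v$ can lie in $R_\theta$ only if $\|v\|\le2\ell$, and then only for a set of directions of measure at most $2\pi h/\|v\|$. The sum of $1/\|v\|$ over these $v\in\Lambda_0$ is at most $CN\ell$. This proves (i).

Let $\lambda_i$ be the smallest $\lambda$ for which $\lambda R_\theta$ contains $i$ linearly independent vectors of $\Lambda_0$. Minkowski's second theorem (Cassels 1959) states that $\lambda_1\lambda_2|R_\theta|\le4/N$. Thus $\lambda_1\lambda_2\le\xi:=1/(N\ell h)$. If $\lambda_2\le1$, then $R_\theta$ contains $\{t_1v_1+t_2v_2:|t_i|\le1/2\}$ for independent $v_1,v_2\in\Lambda_0$, so it is covering. Otherwise $\xi R_\theta$ contains a nonzero vector of $\Lambda_0$. By (i), this happens on a set of measure at most $CN\xi^2\ell h=C\xi$, which proves (ii).

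A covering rectangle contains a measurable fundamental domain $F$ of $\Lambda_0$, of area $1/N$. At least $N|R_\theta|$ of the tiles $p+F$, $p\in\Lambda$, meet $x+R_\theta$. Each such $p$ lies in $x+2R_\theta$, which proves (iii). ∎

**Lemma A.2** *Let $I\subset(0,\infty)$ be a bounded interval, and let $\zeta$ be continuously differentiable on $I$, with $\lambda\le|\zeta'|\le C\lambda$ and $\lambda|I|\ge4$. Suppose that a measurable set $E$ contains every $t\in I$ with $\sin2\pi\zeta(t)>1/2$ and no $t\in I$ with $\sin2\pi\zeta(t)<-1/2$. Then $|(E\triangle[0,s])\cap I|\ge c|I|$ for every $s\ge0$.*

*Proof.* The segment $[0,s]$ either contains the lower half of $I$ or misses its upper half. On each half, $\zeta$ runs through at least $\lambda|I|/4$ complete periods. Each of the two inequalities for the sine holds on one third of a period, which corresponds to a length of at least $1/(3C\lambda)$ in $t$. ∎

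## B Proof Of Theorem 3.1

*Step 1: the term $\psi_0$.* This step is the classical bump construction. Among the disjoint annuli of width $\psi_0$ between radii $1/4$ and $7/20$, one contains at most $20N\psi_0$ pixels. Cut it into $J=\lceil40N\psi_0\rceil$ equal sectors. At least half of them contain no pixel, and $c\psi_0\le J^{-\beta}\le\psi_0$.

Let $S$ be the disc bounded by the inner circle of this annulus. Form $S'$ by adding to the radius function, in each empty sector, a copy of a fixed smooth nonnegative bump scaled to width $2\pi/J$ and height $\varepsilon J^{-\beta}$. For a small constant $\varepsilon$, both spots are in $\mathcal S(0)$. They contain the same pixels, and $|S\triangle S'|\ge c\psi_0$.

*Step 2: choice of scales.* We shall choose small constants $\eta_1,\varepsilon\in(0,1)$ and then a large constant $C_1\ge1$. The constants $C$ in Steps 3 and 4 do not depend on these choices. Put

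$$\gamma=\min\{\eta,\ \eta_1,\ N^{-(1-2\beta)/(1+2\beta)}\},\qquad h=(\gamma/N)^{1/2},\qquad\delta=h^\beta.$$

Then $\delta\ge\eta_1^{\beta/2}\min(\psi_1,\psi_2)$ and $Nh\delta^2\le1$. It suffices to find a pair whose symmetric difference has area at least $c\delta$. If $Nh\delta\le C_1$, then $\delta\le C_1\psi_0$ and Step 1 provides one. So assume that

$$C_1<Nh\delta\le1/\delta. \tag{11}$$

We note that $n\sqrt\gamma=Nh$, that $n/\sqrt\gamma=1/h$, and that $\gamma=Nh^2\ge h$.

*Step 3: the two sets.* Let $Q=\lceil\gamma^{-1/2}\rceil$ and $\omega=1/(32Q^2)$. There are at least $cQ^2$ integer vectors $v=(i,j)$ with $\gcd(i,j)=1$, $1\le i\le j$ and $Q\le j\le2Q$. Their angles $\theta_v$ lie in $[\pi/4,\pi/2]$. Two of them have a nonzero integer determinant, so their angles differ by at least $1/(8Q^2)=4\omega$. The arcs $I_v=[\theta_v,\theta_v+3\omega]$ are therefore disjoint, and their middle thirds have total length at least $c$.

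Choose a smooth function $\chi$ with values in $[0,1]$, supported in the interiors of these arcs, equal to one on their middle thirds, and satisfying $|\chi'|\le C/\gamma$. Let $r_0=3/10$ and $b=(\gamma,0)$. On $I_v$, put $m=(-j,i)$. Since $m\cdot e_\theta=\|v\|\sin(\theta-\theta_v)$, we have on $I_v$

$$\|m\|\le C/\sqrt\gamma,\qquad |m\cdot b|\le C\sqrt\gamma,\qquad 0\le m\cdot e_\theta\le C\sqrt\gamma, \tag{12}$$

and $m\cdot e_\theta\ge c\sqrt\gamma$ on the middle third. Let $\Phi$ be any function on $I_v$ with

$$\Phi'(\theta)=\frac{n\,r_0\ m\cdot(r_0e_\theta-b)}{\gamma\sin\theta}.$$

By (12), $|\Phi'|\le C/h$. For $x=te_\theta$ with $t>0$ and $\theta\in I_v$, define

$$\Psi(x)=\Phi(\theta)-n\,m\cdot(x-o),$$

$$r(\theta)=r_0+\varepsilon\delta\chi(\theta)\sin2\pi\Phi(\theta),\qquad W(x)=\varepsilon\delta\chi(\theta)\sin2\pi\Psi(x).$$

Elsewhere put $r=r_0$ and $W=0$. Let $S$ be the spot with center $0$ and radius function $r$, and let $S'=\{x:\|x\|\le r_0+W(x)\}$.

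At a pixel, $n\,m\cdot(x-o)$ is an integer. Hence $S\cap\Lambda=S'\cap\Lambda$. This is the familiar aliasing identity behind sampling moirés (e.g., Amidror 2009).

*Step 4: both sets belong to $\mathcal S(\eta)$.* We have $|r-r_0|\le\varepsilon\delta$ and $|r'|\le C\varepsilon\delta/h$. Since

$$\delta\min(1,d/h)\le d^\beta\quad\text{for all }d\ge0, \tag{13}$$

it follows that $S\in\mathcal S(0)$ when $\varepsilon$ is small.

For $S'$, work on the ring $U=\{te_\theta:|t-r_0|\le\delta\}$. As $(x-b)\cdot\nabla\theta=\gamma\sin\theta/t$, the choice of $\Phi$ gives

$$(x-b)\cdot\nabla\Psi=n\Big\{\Big(\frac{r_0^2}{t}-t\Big)m\cdot e_\theta-\Big(\frac{r_0}{t}-1\Big)m\cdot b\Big\}.$$

By (11) and (12), its absolute value on $U$ is at most $Cn\sqrt\gamma\,\delta=CNh\delta\le C/\delta$. Also $\|\nabla\Psi\|\le C/h$. Consequently, on $U$,

$$|(x-b)\cdot\nabla W|\le C\varepsilon,\qquad \|\nabla W\|\le C\varepsilon\delta/h. \tag{14}$$

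Let $F(x)=\|x\|-r_0-W(x)$. For small $\varepsilon$, we have $(x-b)\cdot\nabla F\ge t-\gamma-C\varepsilon\ge1/5$ on $U$. Moreover, $F$ is negative on the disc enclosed by $U$ and positive beyond $U$. So $F$ has exactly one zero on each ray from $b$. Thus $S'$ is a spot with center $b$, and its radius function $\tilde r$ is smooth by the implicit function theorem.

The function $\|b+se_\varphi\|$ has derivative at least $1/2$ in $s$, and derivative of size at most $C\gamma$ in $\varphi$, whenever $b+se_\varphi\in U$. With (14), this gives $|\tilde r'|\le C(\gamma+\varepsilon\delta/h)$. It also shows that the circle $\|x\|=r_0$ has a $C\gamma$-Lipschitz radius function about $b$, which differs from $\tilde r$ by at most $C\varepsilon\delta$. Hence, for $d=|\varphi-\varphi'|\le\pi$, (13) gives

$$|\tilde r(\varphi)-\tilde r(\varphi')|\le C\gamma d+C\varepsilon\delta\min(1,d/h)\le C(\eta_1+\varepsilon)d^\beta.$$

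Also $|\tilde r-r_0|\le\gamma+\varepsilon\delta$. So $S'\in\mathcal S(\eta)$ when $\eta_1$ and $\varepsilon$ are small.

*Step 5: the area.* Let $\theta$ lie in the middle third of an arc, and put $I=[r_0-\varepsilon\delta/2,\ r_0+\varepsilon\delta/2]$. The function $t\mapsto\Psi(te_\theta)$ is affine, with slope of absolute value $\lambda\ge cNh$. By (11), $\lambda|I|\ge c\varepsilon C_1\ge4$ when $C_1$ is large.

Apply Lemma A.2 with $E=\{t:te_\theta\in S'\}$ and $s=r(\theta)$. Integrating over the middle thirds gives $|S\triangle S'|\ge c\varepsilon\delta$, as required.

Finally, two spots with the same pixels can produce the same law of the data. By the triangle inequality, every estimator has risk at least $|S\triangle S'|/2$ at one of them. ∎

## C Proof Of Theorem 3.2(i)

*Step 1: reduction to bounded observations.* By Chebyshev's inequality, $|\widehat\mu_i-\mu_i|\le d_0/400$ for $i=0,1$, except with probability $C/N$. That event contributes at most $C/N$ to each risk. We therefore condition on observations outside $\mathcal A$ for which these two inequalities hold.

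For a pixel in $\mathcal A$, the unclipped ratio $V_x$ then has mean within $1/100$ of $1_S(x)$, and $EV_x^2\le2(1+\sigma^2/d_0^2)$. Clipping changes its mean by at most $EV_x^2/(4T_0)$. Thus the $Y_x$ are independent, with

$$|Y_x|\le T_0,\qquad |EY_x-1_S(x)|\le1/50. \tag{15}$$

*Step 2: the pixel loss.* A bounded Hölder ball on the circle has logarithmic covering number at most $C\epsilon^{-1/\beta}$ at radius $\epsilon$ in the uniform norm (Kolmogorov and Tikhomirov 1961). Since $\psi_0^{-1/\beta}=N\psi_0$, we get $\log\#\mathcal N\le CN\psi_0$.

Let $S_0\in\mathcal N$ approximate $S$, and let $a$ be the center of $S$. By (9), every pixel $p\in S_0\triangle S$ has $|u_S(p)|\le C\psi_0$. Put $h=\psi_0^{1/\beta}$. For a given $\theta$, those of these pixels with $|\theta_a(p)-\theta|\le h$ have all their differences in $R(\theta;C\psi_0,h)$. Integrating over $\theta$ and using Lemma A.1(i), we obtain

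$$2h\,NH(S_0,S)\le2\pi+CN\psi_0h.$$

Hence $H(S_0,S)\le C\psi_0$.

For $S'\in\mathcal N$, the score of $S'$ in (3) minus that of $S_0$ is a sum of $NH(S',S_0)$ independent bounded terms. By (15), its mean is at most

$$N\{-0.48H(S',S_0)+H(S_0,S)\}.$$

Hoeffding's inequality and a union bound therefore give

$$P\{H(\widehat S_1,S_0)>t\}\le\exp(CN\psi_0-cNt)\quad\text{for }t\ge5H(S_0,S).$$

Integration yields $EH(\widehat S_1,S)\le C\psi_0$.

*Step 3: from pixels to area.* It remains to prove that, for all $S,S'\in\mathcal S(\eta)$,

$$|S\triangle S'|\le C\{H(S,S')+\psi_0+\psi_1\}. \tag{16}$$

Let $a,b$ be the two centers, and put $D(x)=\min\{|u_S(x)|,|u_{S'}(x)|\}$. By (10), the part of $S\triangle S'$ with $D\le\psi_0+\psi_1$ has area at most $C(\psi_0+\psi_1)$. By symmetry, it suffices to bound the total area of the sets

$$E_\delta=\{x\in S\triangle S':\ \delta<D(x)=|u_S(x)|\le2\delta\},\qquad \delta=2^j(\psi_0+\psi_1)\le1/2,\quad j\ge0.$$

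For a small constant $\varepsilon$, put $h=\varepsilon\delta^{1/\beta}$ and $\ell=\min(\varepsilon\delta,h/\eta)$, where $h/0=\infty$. Let $R_x=R(\theta_a(x);\ell,h)$. By (10) and Lemma A.1(ii), the points $x\in E_\delta$ for which $R_x$ is not covering have area at most

$$\frac{C\delta}{N\ell h}\le\frac CN\big(\delta^{-1/\beta}+\eta\,\delta^{1-2/\beta}\big).$$

These bounds sum over $j$ to at most $C(\psi_0+\psi_1)$.

Now let $x\in E_\delta$ with $R_x$ covering. The angles $\theta_a(x)$ and $\theta_b(x)$ differ by at most $C\eta$, so $2R_x\subset R(\theta_b(x);C\ell,Ch)$. By (9), for small $\varepsilon$, both depths stay within $\delta/2$ of their values at $x$ throughout $x+2R_x$. By Lemma A.1(iii), this rectangle therefore contains at least $4N\ell h$ pixels $p\in S\triangle S'$ with $\delta/2\le D(p)\le3\delta$.

For each such pair, $|\theta_a(p)-\theta_a(x)|\le Ch$, so $x\in p+R(\theta_a(p);C\ell,Ch)$. A given pixel thus serves a set of points $x$ of area at most $C\ell h$. By double counting, the covering part of $E_\delta$ has area at most

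$$CN^{-1}\#\{p\in(S\triangle S')\cap\Lambda:\ \delta/2\le D(p)\le3\delta\}.$$

Each pixel is counted for at most three values of $j$. This proves (16). ∎

## D Proof Of Theorem 3.2(ii)

Set $M=48(5C_0+1)$ and $K=2M+1$, with $C_0$ from (9). For large $n$, condition (6) implies

$$\eta\delta^3\le c_0\delta^{1/\beta}\quad\text{for all }\delta\in[\psi_2,\bar\delta]. \tag{17}$$

For $\beta\le1/3$ the worst case is $\delta=\psi_2$, where (17) is exactly (6). For $\beta>1/3$ it follows from $\bar\delta\to0$.

Call a direction $\theta$ *$\delta$-regular* if $R(\theta;\delta^2,\delta^{1/\beta})$ is covering. This property persists as $\delta$ increases, and every direction is $\bar\delta$-regular. Call $\theta$ *exceptional* if $R(\theta;\psi_2/k^2,\psi_2^{1/\beta})$ is not covering. For two centers $a,b$, write $\bar a=(a+b)/2$ and $g=b-a$.

The next lemma is the main step. Two rays from $a$ and two rays from $b$ form a quadrilateral that is not quite a parallelogram. We use this defect to place three of its vertices at pixels, up to small errors, even when there is no pixel at the fourth.

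**Lemma D.1** *Suppose that (17) holds with $c_0$ sufficiently small, and that $n$ is large. Let $x\in\mathcal A$ and $\delta\in[\psi_2,\bar\delta]$. Assume that one of $\theta_a(x),\theta_b(x)$ is $\delta$-regular and that the other is not exceptional. Assume also that*

$$x-\bar a=te_\theta+w,\qquad t>0,\qquad\|w\|\le6K\eta\delta,$$

*for some $\delta$-regular $\theta$. Then $(x,a,b,\delta)$ has a chain.*

*Proof.* Put $A=x-a$, $B=x-b$ and $h=\delta^{1/\beta}\le\delta^2$. Then $A-B=g$, $A+B=2te_\theta+2w$, and $t\ge1/6$.

Choose a pixel $y$ in the translate of $R(\theta;\delta^2,h)$ centered at $x+2M^2\delta^2te_\theta$. Then

$$y=x+\kappa(A+B)+w_0,\qquad |\kappa-M^2\delta^2|\le3\delta^2,\qquad\|w_0\|\le h+12K\kappa\eta\delta\le2h,$$

where the last step uses (17) with $c_0$ small. In particular, $M^2\delta^2/2\le\kappa\le2M^2\delta^2$.

We next choose pixels

$$p_j=x+\alpha_jA+w_j,\qquad q_j=x-\alpha_j'B+w_j',\qquad \|w_j\|,\|w_j'\|\le h,\qquad 1\le j\le k.$$

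Suppose that $\theta_a(x)$ is $\delta$-regular and $\theta_b(x)$ is not exceptional. The second property lets us choose $q_j$ with $|\alpha_j'-(1+j/k)M\delta|\le6\delta/k^2$. The first then lets us choose $p_j$ with $|\alpha_j-\kappa/\alpha_j'|\le6\delta^2$. In the other case, interchange the roles of $\alpha_j$ and $\alpha_j'$ in these choices. In both cases, for large $n$,

$$M\delta/7\le\alpha_j,\alpha_j'\le3M\delta,\qquad|\alpha_j\alpha_j'-\kappa|\le18M\delta^3. \tag{18}$$

One of the sequences $(\alpha_j)$, $(\alpha_j')$ increases and the other decreases, in steps of at least $M\delta/(40k)$.

Define $z_j=p_j+q_j-y$, which belongs to $\Lambda$. Since $A\cdot B>0$ and $h=o(\delta/k)$, each of the lists $(p_j),(q_j),(z_j)$ has distinct members. All of them are within $C\delta$ of $x$.

Drop the index $j$, and put

$$\tau=\frac{\alpha'+2\kappa}{1+\alpha},\qquad\tau'=\frac{\alpha-2\kappa}{1-\alpha'}.$$

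For large $n$, both lie in $[M\delta/8,\,1/2]$. Substituting $A=B+g$ gives

$$\begin{aligned}
z-b&=(1-\tau)(p-b)+\frac{\alpha\alpha'-\kappa+\alpha\kappa}{1+\alpha}\,g+v,\\
z-a&=(1+\tau')(q-a)+\frac{\kappa-\alpha\alpha'+\alpha'\kappa}{1-\alpha'}\,g+v',
\end{aligned}$$

where $\|v\|,\|v'\|\le4h$. By (18), each multiple of $g$ here has length at most $CM^3\eta\delta^3$. By (17), this is at most $h$ when $c_0$ is small.

Let $S,S'$ be any spots with centers $a,b$. Since $\|p-b\|$ and $\|q-a\|$ are at least $1/6$, (9) shows that both $u_{S'}(z)-u_{S'}(p)$ and $u_S(q)-u_S(z)$ are at least

$$M\delta/48-5C_0\delta=\delta.$$

It also shows that both $u_S(x)-u_S(p)$ and $u_{S'}(q)-u_{S'}(x)$ are at most $3M\delta/2+C_0\delta\le(K-1)\delta$. These are the inequalities (4). ∎

**Lemma D.2** *Suppose that (17) holds with the $c_0$ of Lemma D.1, and that $n$ is large. Let $S,S'\in\mathcal S(\eta)$ satisfy*

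$$|\#(T\cap S)-\#(T\cap S')|\le\#T/10\quad\text{for all }T\in\mathcal T. \tag{19}$$

*Then $|S\triangle S'|\le C\psi_2$.*

*Proof.* Let $a,b$ be the centers of $S,S'$. By symmetry, it is enough to bound $|S\setminus S'|$. We first record two consequences of (19).

(a) No rectangle contained in $S\setminus S'$ contains $k$ pixels.

(b) If $(x,a,b,\delta)$ has a chain, then $u_S(x)\ge K\delta$ and $u_{S'}(x)\le-K\delta$ cannot both hold.

Statement (a) is immediate. For (b), use the fixed chain of the cube containing $(x,a,b,\delta)$. Translate $S$ and $S'$ to the centers for which that chain was chosen. By (9), the chain then satisfies (4) for the original spots and parameter, up to errors $O(N^{-2\beta})=o(\delta)$.

If both inequalities in (b) held, we would have $p_j\in S$ and $q_j\notin S'$ for all $j$, together with

$$p_j\in S'\Rightarrow z_j\in S',\qquad q_j\notin S\Rightarrow z_j\notin S.$$

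By (19), at least 90% of the $p_j$ would lie in $S'$, and at least 90% of the $q_j$ would lie outside $S$. Then at least 90% of the $z_j$ would lie in $S'$, and at most 10% in $S$. This contradicts (19) and proves (b).

Let $\rho(\theta)$ be the smallest $\delta\ge\psi_2$ for which $\theta$ is $\delta$-regular. The minimum exists because the rectangles are compact, and $\rho\le\bar\delta$. Put $\rho^*(\theta)=k^{-2}$ if $\theta$ is exceptional and $\rho^*(\theta)=\rho(\theta)$ otherwise. For large $n$, $\rho\le\rho^*$. Since $N\psi_2^{2+1/\beta}=1$, Lemma A.1(ii) gives

$$\int_0^{2\pi}\rho^*\,d\theta\le2\pi\psi_2+\int_{\psi_2}^{\bar\delta}\frac{C\,d\delta}{N\delta^{2+1/\beta}}+\frac1{k^2}\cdot\frac{Ck^2}{N\psi_2^{1+1/\beta}}\le C\psi_2. \tag{20}$$

Define

$$G=\{x\in\mathcal A:\ u_S(x)\ge K\rho^*(\theta_a(x)),\ \ u_{S'}(x)\le-K\rho^*(\theta_b(x))\}.$$

By (10) and (20), $|(S\setminus S')\setminus G|\le C\psi_2$. We claim that $G$ meets the ray from $\bar a$ in direction $\theta$ in a set of diameter at most $6K\rho(\theta)$. In polar coordinates about $\bar a$, this claim and (20) give $|G|\le C\psi_2$, which completes the proof.

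Suppose that the claim fails. Then there are points $x_i=\bar a+t_ie_\theta\in G$, $i=1,2$, with $t_1-t_2>6K\rho(\theta)$. Since $t_1+t_2\le1$,

$$s:=\frac{t_1-t_2}{t_1+t_2}>6K\rho(\theta).$$

Consider the point

$$x=a+(1-s)(x_1-a)=b+(1+s)(x_2-b)=\bar a+\frac{2t_1t_2}{t_1+t_2}\,e_\theta-\frac s2\,g. \tag{21}$$

The first two expressions give

$$u_S(x)\ge K\rho^*(\theta_a(x))+s/6,\qquad u_{S'}(x)\le-K\rho^*(\theta_b(x))-s/6. \tag{22}$$

In particular, $x\in S\setminus S'\subset\mathcal A$. Put

$$\delta=\max\Big[\min\{\rho(\theta_a(x)),\rho(\theta_b(x))\},\ \min\{\bar\delta,\ s/(6K)\}\Big].$$

Then $\rho(\theta)\le\delta\le\bar\delta$, and (22) gives $u_S(x)\ge K\delta$ and $u_{S'}(x)\le-K\delta$. At least one of $\theta_a(x),\theta_b(x)$ is $\delta$-regular. We treat the case of $\theta_a(x)$. The other case is the same with the two directions interchanged.

Suppose first that $\theta_b(x)$ is not exceptional. If $\delta<\bar\delta$, then $s\le6K\delta$, so (21) verifies the last assumption of Lemma D.1. If $\delta=\bar\delta$, that assumption holds with the direction of $x-\bar a$ and $w=0$, because every direction is $\bar\delta$-regular. In either case $(x,a,b,\delta)$ has a chain, contrary to (b).

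Suppose next that $\theta_b(x)$ is exceptional. For large $n$, the rectangle $x+R(\theta_a(x);\delta,\delta^{1/\beta})$ contains $k$ disjoint translates of the covering rectangle $R(\theta_a(x);\delta^2,\delta^{1/\beta})$. It therefore contains $k$ pixels. By (9) and (22), throughout this rectangle,

$$u_S\ge(K-1-C_0)\delta>0,\qquad u_{S'}\le-Kk^{-2}+C_0(2\bar\delta)^\beta<0.$$

This contradicts (a). The claim is proved. ∎

To finish the proof of the theorem, condition as in Appendix C, so that (15) holds. By Hoeffding's inequality, the true spot has criterion at most $1/20$ in (5), except with probability at most $2N^Ce^{-ck}=O(1/N)$. In that case the criterion of $\widehat S_2$ is also at most $1/20$. So (19) holds for $S$ and $\widehat S_2$, and Lemma D.2 gives $E|\widehat S_2\triangle S|\le C\psi_2$. ∎

## E Proof Of Theorem 3.3

*Lower bound.* The term $\psi_0$ comes from Theorem 3.1. For the other term, let $\eta>0$ and put

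$$\varepsilon=\min(L/2,1/20),\qquad J=\lceil(C_2/\eta)^{1/(1-\beta)}\rceil,\qquad\delta=J^{-\beta},$$

where $C_2$ is a large constant. The spot $S$ with center $b=(\eta,0)$ and radius function $r(\varphi)=3/10+\varepsilon\delta\sin J\varphi$ belongs to $\mathcal S(\eta)$.

Fix $\theta\in[\pi/4,\pi/2]$. The values $t>0$ with $\big|\|te_\theta-b\|-3/10\big|\le\varepsilon\delta/2$ form an interval $I$ of length at least $\varepsilon\delta$. On $I$,

$$\Big|\frac{d}{dt}\theta_b(te_\theta)\Big|=\frac{\eta\sin\theta}{\|te_\theta-b\|^2}\asymp\eta.$$

Since $J\eta|I|\ge\varepsilon C_2$, Lemma A.2 applies to $\zeta(t)=J\theta_b(te_\theta)/(2\pi)$ when $C_2$ is large. Integrating over $\theta$ shows that every set of radial form differs from $S$ by an area of at least $c\delta\ge c\eta^{\beta/(1-\beta)}$.

*Upper bound.* Take $\widehat r(\theta)=\max\{t:te_\theta\in\widehat S_1\}$, and let $a$ be the center of $\widehat S_1$. For points $x=te_\theta$ and $x'=t'e_\theta$ of $\mathcal A$ with $t<t'$, we have

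$$\|x'-a\|-\|x-a\|\ge(t'-t)/2,\qquad|\theta_a(x')-\theta_a(x)|\le C\eta(t'-t).$$

Therefore

$$u_{\widehat S_1}(x)-u_{\widehat S_1}(x')\ge(t'-t)/2-C\{\eta(t'-t)\}^\beta,$$

which is nonnegative once $t'-t\ge C\eta^{\beta/(1-\beta)}$. So the radial set defined by $\widehat r$ contains $\widehat S_1$ and exceeds it by an area of at most $C\eta^{\beta/(1-\beta)}$. Finally,

$$\psi_1=\psi_0^{(1+\beta)/2}\big(\eta^{\beta/(1-\beta)}\big)^{(1-\beta)/2}\le\psi_0+\eta^{\beta/(1-\beta)}.$$

Theorem 3.2(i) now gives the upper bound in (8). ∎
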